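# Partially-Ordered Knapsack with Forbidden Subposets

Claude

*Autonomous unpublished manuscript*

## Abstract

The *partially-ordered knapsack* problem (POK) asks for a heaviest ideal of a poset among those whose size is within a given capacity. Kolliopoulos and Steiner gave an FPTAS for 2-dimensional orders, a class defined by infinitely many forbidden subposets. We ask which forbidden subposets are responsible for an FPTAS, and we answer this for every finite list. Call a poset a *tripod forest* if every component of its comparability graph is a path or a subdivided claw. POK has an FPTAS if the list contains a tripod forest whose branch vertices are all maximal and one whose branch vertices are all minimal. For every other finite list POK is strongly NP-hard. In particular, two 7-element obstructions to dimension 2 already suffice for an FPTAS. The algorithm also applies beyond finite lists: it needs only that the comparability graph excludes, as induced subgraphs, the subdivisions of some wall and some forest of subdivided stars. The exponent of the running time depends on what is excluded.

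## 1 Introduction

Let $P=(N,\prec)$ be a poset on $n$ elements, called *jobs*. An *ideal* is a subset of $N$ that contains all predecessors of its members. In an instance of POK every job $i$ has a weight $w_i$ and a processing time $p_i$, and a capacity $b$ is given. All these numbers are nonnegative integers. We want an ideal $N'$ of largest weight $w(N')$ subject to $p(N')\le b$. We write $W=w(N)$. Subposets are always induced. For a list $\mathcal Q$ of nonempty posets, $P$ is *$\mathcal Q$-free* if no member of $\mathcal Q$ is a subposet of $P$.

Johnson and Niemi [13] proved that POK is strongly NP-hard and gave an FPTAS for out-trees. Woeginger [21] found pseudopolynomial algorithms for interval orders and convex bipartite orders. Kolliopoulos and Steiner [14] gave FPTASs for 2-dimensional orders and for bipartite orders whose bipartite complement is chordal bipartite. Each of these algorithms works on a representation special to its class.

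It is remarked in [14] that series-parallel orders are defined by one forbidden subposet, whereas dimension 2 needs infinitely many. This suggests a question that does not appear to have been considered. Which of these obstructions does an FPTAS really need? More generally, which subposets must be forbidden to obtain one?

**Finitely many forbidden subposets.** A *fence* is a poset whose comparability graph is a path. A *tripod* is a tree with exactly three leaves. A poset is an *upper tripod forest* if every component of its comparability graph is a path or a tripod, and every vertex of degree 3 is a maximal element. In a *lower tripod forest* these vertices are minimal instead. For every finite list $\mathcal Q$ we prove the following (Theorem 5.1).

> If $\mathcal Q$ contains an upper and a lower tripod forest, then POK on $\mathcal Q$-free orders has a pseudopolynomial algorithm and an FPTAS. Otherwise it is strongly NP-hard.

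Unless $\mathcal P=\mathcal{NP}$, a single forbidden poset therefore gives an FPTAS exactly when it is a disjoint union of fences. All the tractable classes above lie within the positive side of the theorem. For 2-dimensional orders the reason is a single 7-element tripod and its dual.

**Orders without walls and spiders.** The algorithm works under a weaker hypothesis. The *$s$-wall* is the piece of the hexagonal lattice formed by $s$ rows of $s$ hexagons. The *$s$-spider* consists of $s$ paths of $s$ edges each, sharing one end. For $s\ge3$, let $\mathcal G_s$ be the class of graphs in which no induced subgraph is a subdivision of the $s$-wall or a disjoint union of $s$ copies of the $s$-spider. For fixed $s$, we solve POK in time $n^{O(1)}W^2$ when the comparability graph is in $\mathcal G_s$, and we derive an FPTAS (Theorems 4.2 and 4.3). No decomposition has to be supplied. The exponent is a very large function of $s$. For infinite lists we claim only that this condition is sufficient.

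**Related work.** We reduce POK to finding a most valuable independent set of prescribed weight in a bipartite graph. Without the prescribed weight this is a flow problem, and with it the problem is NP-hard. The closest earlier results are thus the decomposition algorithms for independent sets.

Gartland and Lokshtanov [10] obtained quasi-polynomial time when a path is forbidden. Gartland et al. [11] extended this to forests of paths and tripods. Polynomial time is known when an induced biclique is forbidden as well [3, 9], and for $P_7$-free graphs of bounded clique number [8]. Pferschy and Schauer [18] gave an FPTAS for Knapsack with a weakly chordal conflict graph. Our graphs may contain arbitrarily large bicliques, long holes and long tripods.

Our two hypotheses have counterparts for treewidth, due to Lozin and Razgon [17] for finite lists and to Abrishami et al. [2] for forests of subdivided stars. Bicliques are an obstruction in both of those results. We show that for POK they are not.

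**Method.** We cut the graph along vertex sets that avoid the unknown optimum, as in the container method [4]. We find these sets by combining the minimax theorem with $\varepsilon$-nets, following Bousquet, Lagoutte and Thomassé [7]. We also use the observation, made for instance by Korhonen and Lokshtanov [16], that random paths which rarely touch yield an induced minor.

Remembering all cuts along a recursion of depth $\log n$ would take quasi-polynomial time. The main new ingredient is a kind of cut that is determined by a few vertices of the solution and depends on them only locally. This allows old cuts to be forgotten, and it is where bipartiteness is essential.

Section 2 gives the reduction to bipartite graphs. Section 3 proves a separator theorem, and Section 4 derives the algorithms. Section 5 contains the classification, and Section 6 a consequence for scheduling.

## 2 From posets to bipartite graphs

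We use the Red-Blue construction of [14, Lemma 3.1]. The bipartite graph $G(P)$ has sides $X=\{x_i : i\in N\}$ and $Y=\{y_i : i\in N\}$, and $x_iy_j$ is an edge when $i\preceq j$.

**Lemma 2.1** *If the comparability graph of $P$ is in $\mathcal G_s$, then $G(P)\in\mathcal G_{s+1}$.*

**Proof.** Let $F$ be an induced subgraph of $G(P)$ with no 4-cycle. Let $F^\circ$ be induced by the vertices of degree at least 2 in $F$. We show that $F^\circ$ is isomorphic to an induced subgraph of the comparability graph.

If $x_i,x_j\in F^\circ$ and $i\prec j$, then two neighbors of $x_j$ in $F$ are also neighbors of $x_i$, which gives a 4-cycle. The same applies to two vertices of $F^\circ$ in $Y$. If $x_i,y_j\in F^\circ$ and $j\preceq i$, then every neighbor of $y_j$ is adjacent to every neighbor of $x_i$, which again gives a 4-cycle. So the vertices of $F^\circ$ come from distinct jobs, and two of these jobs are comparable exactly when their vertices are adjacent.

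If $F$ is a subdivided $(s+1)$-wall, then $F^\circ=F$. If $F$ is a disjoint union of $(s+1)$-spiders, then each component of $F^\circ$ contains an induced $s$-spider. ∎

PROBLEM: EXACT INDEPENDENT SET

INSTANCE: A bipartite graph $G=(X,Y;E)$ with nonnegative integer weights $\omega$ and values $\pi$ on $V=X\cup Y$.

TASK: For each $t\in\{0,\dots,\omega(V)\}$, find an independent set of weight $t$ and maximum value, if one of weight $t$ exists.

**Lemma 2.2** *POK on $P$ reduces to EXACT INDEPENDENT SET on $G(P)$ with $\omega(V)=W$.*

**Proof.** Put $\omega(y_i)=w_i$, $\pi(x_i)=p_i$ and $\omega(x_i)=\pi(y_i)=0$. An ideal $N'$ gives the independent set $\{y_i:i\in N'\}\cup\{x_i:i\notin N'\}$, of weight $w(N')$ and value $p(N)-p(N')$.

Conversely, let $J$ be independent. The ideal generated by $\{j:y_j\in J\}$ contains no $i$ with $x_i\in J$. It therefore has weight at least $\omega(J)$ and processing time at most $p(N)-\pi(J)$. So it suffices to take the largest $t$ whose best value is at least $p(N)-b$. ∎

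## 3 Separators in bipartite graphs without walls and spiders

Throughout this section $G=(X,Y;E)$ is a bipartite graph in $\mathcal G_s$. We write $\Gamma(u)$ for the neighborhood of $u$, and $\Gamma(U)=\bigcup_{u\in U}\Gamma(u)$. A set $U$ *covers* $S$ if $S\subseteq\Gamma(U)$. Two vertex sets *touch* if they intersect or are joined by an edge. Connected sets are nonempty. An *induced minor* is obtained by deleting vertices and contracting edges.

We use three known results.

* **(A)** [1] For every $s$ there is a $g$ such that every graph with the $g\times g$ grid as an induced minor contains, as an induced subgraph, a subdivided $s$-wall or the line graph of one.
* **(B)** [15] For all $g,\Delta$ there is a $k$ such that every graph with maximum degree at most $\Delta$ and treewidth at least $k$ has the $g\times g$ grid as an induced minor.
* **(C)** [12] For all $d$ and $\varepsilon>0$ there is an $m$ with the following property. In a finite probability space, for any family of events of VC-dimension at most $d$, some set of at most $m$ points meets every event in the family of probability at least $\varepsilon$.

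The line graphs in (A) contain triangles. Hence $G$ does not have the $g\times g$ grid as an induced minor, where $g=g(s)$.

### 3.1 Touching sets

**Lemma 3.1** *There is a $q=q(s)$ with the following property. Let $(M_{ij})$ be a $q\times q$ array of connected sets in $G$ in which any two sets in the same row or column intersect. Then some two sets that share neither a row nor a column touch.*

**Proof.** Suppose not. Replace each edge of the $g\times g$ grid by a path of four edges. The result is a subgraph of $K_{q,q}$ for a suitable $q$. Each of its edges thus receives a set $M_{ij}$. Two of these sets intersect if their edges share an end, and do not touch otherwise.

For a grid vertex $u$, let $C_u$ be the union of the sets of the edges at $u$. The $C_u$ are connected and no two touch. For a grid edge $uu'$, the union of its two middle sets is connected and meets $C_u$ and $C_{u'}$. It touches no other $C_{u''}$ and no middle set of another grid edge. Take a shortest path from $C_u$ to $C_{u'}$ in this union and add its interior to $C_u$. The enlarged sets exhibit the grid as an induced minor, a contradiction. ∎

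It follows that the neighborhoods of $G$ shatter no set $\{a_1,\dots,a_q,a'_1,\dots,a'_q\}$ of $2q$ vertices. Such a set would have a common neighbor and so would lie on one side. Taking $v_{ij}$ adjacent to exactly $a_i$ and $a'_j$ in it, the sets $\{a_i,v_{ij},a'_j\}$ would contradict the lemma.

**Lemma 3.2** *Let $\xi,\zeta$ be independent random variables, and let $M(\xi,\zeta)$ be a set that is empty or connected. Suppose that two nonempty sets intersect whenever they have the same first argument or the same second argument. If $M(\xi,\zeta)$ is nonempty with probability $\delta$, then two independent copies of it touch with probability at least $\delta^{q^2}/q^4$.*

**Proof.** Draw $\xi_1,\dots,\xi_q,\zeta_1,\dots,\zeta_q$ independently. Two applications of Jensen's inequality show that all sets $M(\xi_i,\zeta_j)$ are nonempty with probability at least $\delta^{q^2}$. In that event Lemma 3.1 gives a touching pair in different rows and columns. There are at most $q^4$ such pairs, and each consists of two independent copies. ∎

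### 3.2 Cuts that avoid an independent set

Fix a maximal independent set $I$ and an integer $R\ge1$. For $A\subseteq I$ define
$$Z_R(A)=\Gamma(A)\cup\{x\in X:\ \Gamma(x)\cap\Gamma(A)\text{ is not covered by any $R$ or fewer vertices of } I\}.$$
This set grows with $A$, and its vertices in $Y$ all belong to $\Gamma(A)$. It is disjoint from $I$, because a vertex of $I$ covers its own neighborhood.

A *probe* is a set $\tau$ of one of two kinds:

* a single vertex of $I$;
* $R+1$ vertices of $Y\setminus I$, no two of which have a common neighbor in $I$.

Let $C(\tau)$ be the set of vertices adjacent to all of $\tau$. For each probe there is a $B\subseteq I$ with
$$|B|\le R+1\quad\text{and}\quad C(\tau)\subseteq Z_R(B). \tag{1}$$
For the first kind take $B=\tau$. For the second, let $B$ contain a neighbor in $I$ of each vertex of $\tau$. Then every $x\in C(\tau)$ has $\tau\subseteq\Gamma(x)\cap\Gamma(B)$, and $R$ vertices of $I$ cannot cover $\tau$.

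**Lemma 3.3** *For every $\gamma>0$ there is an $\varepsilon=\varepsilon(s,R,\gamma)>0$ with the following property. If $f:V\to[0,1]$ satisfies $f(V)\le1$ and $\sum_{xy\in E}f(x)f(y)\ge\gamma$, then $f(C(\tau))\ge\varepsilon$ for some probe $\tau$.*

**Proof.** Choose $\varepsilon\le\gamma/2$ so small that
$$\varepsilon+(R+1)^2(4q^4\varepsilon)^{1/q^2}\le(\gamma/2)^{R+1}. \tag{2}$$
We may assume that $f(\Gamma(v))<\varepsilon$ for all $v\in I$. Put $Y'=Y\setminus I$. The edges at $Y\cap I$ contribute at most $\varepsilon$ to the given sum, so
$$\sum_{x\in X}f(x)\,f(\Gamma(x)\cap Y')\ge\gamma/2 .$$

A *sample* equals $y\in Y'$ with probability $f(y)$, and is void with the remaining probability. Two samples $u,u'$ are *linked* if they have a common neighbor in $I$. In that case fix such a neighbor $v$ and put $M(u,u')=\{u,v,u'\}$. Otherwise put $M(u,u')=\emptyset$.

Two copies of $M$ touch only if the vertex $v$ of one is adjacent to a sample of the other. For independent copies this has probability at most $4\varepsilon$. By Lemma 3.2, two independent samples are linked with probability at most $(4q^4\varepsilon)^{1/q^2}$.

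Now draw $R+1$ independent samples. Their *score* is the $f$-measure of their common neighborhood, or $0$ if one of them is void. By Jensen's inequality the expected score is
$$\sum_{x\in X}f(x)\,f(\Gamma(x)\cap Y')^{R+1}\ge(\gamma/2)^{R+1}.$$
Scores are at most 1. By (2), some outcome without a linked pair has score at least $\varepsilon$. Every vertex of $Y'$ is linked to itself, since $I$ is maximal. So the samples in this outcome are distinct and form a probe. ∎

**Lemma 3.4** *For all $\ell$ and $\gamma>0$ there is a constant $c_0=c_0(s,R,\ell,\gamma)$ with the following property. Let $\mathcal F$ be a finite family of probability distributions on vertex sets, each set being empty or connected with between $2$ and $\ell$ vertices. Suppose that for every mixture of members of $\mathcal F$, two independent sets drawn from it touch with probability at least $\gamma$. Then there is a $B\subseteq I$ with $|B|\le c_0$ such that every member of $\mathcal F$ has a set in its support that meets $Z_R(B)$.*

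**Proof.** For a random set $M$ with distribution $\mu$, put $f_\mu(u)=\Pr[u\in M]/\ell$. Touching connected sets with at least two vertices are joined by an edge. So every mixture $\mu$ satisfies
$$\sum_{xy\in E}f_\mu(x)f_\mu(y)\ge\gamma/(2\ell^2).$$
Lemma 3.3 gives a constant $\varepsilon>0$ such that every mixture has a probe with $f_\mu(C(\tau))\ge\varepsilon$.

By the minimax theorem there is a distribution $\lambda$ on probes with $\mathbb E_{\tau\sim\lambda}f_\mu(C(\tau))\ge\varepsilon$ for every $\mu\in\mathcal F$. Hence each $\mu\in\mathcal F$ has a vertex $u$ with $f_\mu(u)>0$ for which the event $E_u=\{\tau:\tau\subseteq\Gamma(u)\}$ has $\lambda$-probability at least $\varepsilon$.

Any $m$ probes involve at most $m(R+1)$ vertices. By Sauer's lemma [19] and the remark after Lemma 3.1, the events $E_u$ have at most $(m(R+1)+1)^{2q}$ traces on these probes. Their VC-dimension is therefore bounded in terms of $s$ and $R$. By (C), a bounded number of probes meet every $E_u$ of probability at least $\varepsilon$. Let $B$ be the union of the sets that (1) gives for these probes. ∎

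**Corollary 3.1** *Let $\mathcal M$ be a family of connected sets with between $2$ and $\ell$ vertices, such that among any $m$ of them some two touch. Then there is a $B\subseteq I$, of size bounded in terms of $s,R,\ell,m$, such that $Z_R(B)$ meets every member of $\mathcal M$.*

**Proof.** Let $\mathcal F$ consist of the point masses on the members of $\mathcal M$. Among $m$ independent draws from a mixture some two touch, so Lemma 3.4 applies with $\gamma=1/m^2$. ∎

### 3.3 Balanced separators

Let $r$ be a vertex of a graph $H$. A *leg of $r$ at depth $d$* is an induced path on $s$ vertices whose first vertex is at distance $d$ from $r$ in $H$ and whose other vertices are farther away.

**Lemma 3.5** *If $H$ is bipartite and has no induced $s$-spider, then every family of pairwise non-touching legs of $r$ at depth $d$ has at most $(2s)^d$ members.*

**Proof.** We use induction on $d$. All legs at depth 0 contain $r$.

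Let $d\ge1$. For each leg $L$ in the family, choose a neighbor $u_L$ of its first vertex at distance $d-1$ from $r$. The vertex $u_L$ can be adjacent only to first vertices of legs. It is adjacent to fewer than $s$ of them, or it would be the center of an induced $s$-spider.

Say that $L$ and $L'$ conflict if $u_L$ touches $L'$ or $u_{L'}$ touches $L$. The conflict graph has an orientation with out-degrees less than $s$. So some subfamily containing at least a $1/(2s)$ fraction of the legs has no conflict.

In this subfamily, prepend $u_L$ to each $L$ and drop the last vertex. The vertices $u_L$ are distinct, and they are pairwise nonadjacent because $H$ is bipartite. We obtain pairwise non-touching legs at depth $d-1$. ∎

**Theorem 3.1** *For all $s$ and $R$ there is an integer $c=c(s,R)$ with the following property. Let $G\in\mathcal G_s$ be bipartite, let $I$ be a maximal independent set, and let $A\subseteq I$ with $|A|\ge4$. Then there is a $B\subseteq I$ with $|B|\le c$ such that every component of $G-Z_R(B)$ contains at most $|A|/2$ vertices of $A$.*

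**Proof.** We construct $B=B_1\cup B_2\cup B_3$. "Bounded" means bounded in terms of $s$ and $R$.

*Step 1: spiders.* Among any $s$ induced $s$-spiders of $G$ some two touch. Corollary 3.1 gives a bounded $B_1$ such that $Z_R(B_1)$ meets every induced $s$-spider.

*Step 2: balls.* A *fan* consists of a vertex $r$, a set $A'\subseteq A\setminus\{r\}$ with $|A'|\ge|A|/4$, and a path of at most $3s$ edges from $r$ to each vertex of $A'$. A fan defines a random set: choose $a\in A$ uniformly, and take the path to $a$ if $a\in A'$ and the empty set otherwise.

A mixture of these distributions has the form $M(\xi,a)$, where $\xi$ is a random fan independent of $a$. Lemma 3.2 applies to it with $\delta\ge1/4$. By Lemma 3.4 there is a bounded $B_2$ such that $Z_R(B_2)$ meets a path of every fan.

Let $H=G-Z_R(B_1\cup B_2)$, and from now on measure distances in $H$. The graph $H$ contains no induced $s$-spider and no fan. Hence every ball of radius $3s$ contains fewer than $|A|/4+1\le|A|/2$ vertices of $A$.

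*Step 3: cells.* Choose a maximal set of *centers* in $H$ at pairwise distance greater than $2s$. A simultaneous breadth-first search from the centers partitions $H$ into connected *cells*, each within distance $2s$ of its center. Contract the cells to obtain a graph $H^*$.

We claim that $H^*$ has bounded degree. Let $r$ be a center. The center $r'$ of an adjacent cell is at distance between $2s+1$ and $4s+1$ from $r$. The last $s$ vertices of a shortest path from $r$ to $r'$ form a leg of $r$ at depth at most $3s+2$. The legs for different $r'$ do not touch, since each lies within distance $s-1$ of its own center. Lemma 3.5 now bounds their number.

The graph $H^*$ is an induced minor of $G$, so by (B) it has bounded treewidth. Consequently there is a bounded set of *special* cells whose removal from $H$ leaves no component with more than $|A|/2$ vertices of $A$.

*Step 4: isolating the special cells.* For the center $r$ of each special cell, consider the legs of $r$ at depth $2s$. By Lemma 3.5 and Corollary 3.1 there is a bounded $B_3$ such that $Z_R(B_3)$ meets all these legs.

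Let $D$ be a component of $G-Z_R(B)$. It is a connected subset of $H$. If $D$ meets no special cell, Step 3 gives the bound. Otherwise $D$ meets the ball of radius $2s$ around the center $r$ of a special cell.

Suppose that $D$ had a vertex at distance more than $3s$ from $r$. A shortest path in $D$ from that ball to this vertex would begin with a leg of $r$ at depth $2s$. This contradicts the choice of $B_3$. So $D$ lies in a ball of radius $3s$, and Step 2 gives the bound. ∎

## 4 POK on orders without walls and spiders

### 4.1 A pseudopolynomial algorithm

We keep $G$ and $I$ as in Section 3. The first lemma says that, after a cut, each component depends only on the earlier vertices that lie inside it and on the vertices that define the cut.

**Lemma 4.1** *Let $A,B\subseteq I$, let $D$ be a component of $G-Z_R(B)$, and put $A_D=(A\cap D)\cup B$.*

1. *For every $x\in D\cap X$ we have $\Gamma(x)\cap\Gamma(A\cup B)=\Gamma(x)\cap\Gamma(A_D)$.*
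2. *Every component of $G-Z_R(A\cup B)$ inside $D$ is a component of $G-Z_R(A_D)$.*

**Proof.** Since $Z_R(B)$ avoids $I$, every vertex of $A$ with a neighbor in $D$ belongs to $D$. Therefore
$$D\cap\Gamma(A\cup B)=D\cap\Gamma(A_D). \tag{3}$$
A neighbor of $x\in D\cap X$ lies either in $D$ or in $Z_R(B)\cap Y\subseteq\Gamma(B)$. Together with (3), this proves the first statement.

The first statement and (3) give $D\cap Z_R(A\cup B)=D\cap Z_R(A_D)$. Both cuts contain $Z_R(B)$, so the second statement follows. ∎

The definition of $Z_R(A)$ refers to all of $I$, which an algorithm does not know. The next lemma lets us replace $I$ by a small subset. From now on we fix
$$R=\max\{4,\,2c(s,1)\},\qquad c=c(s,R),\qquad K=2c+3 .$$

**Lemma 4.2** *For every $A\subseteq I$ there is a $U\subseteq I$ with $|U|\le(|A|+1)!$ such that, for every $x\in I\cap X$, at most $R$ vertices of $U$ suffice to cover $\Gamma(x)\cap\Gamma(A)$.*

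**Proof.** Put $I_0=I\cap X$. We may assume that $A\subseteq I_0$, and we use induction on $|A|$. If $|A|\le R$, take $U=A$.

Otherwise let $G_0$ be the subgraph induced by $I_0\cup\Gamma(I_0)$. In $G_0$ the set $I_0$ is a maximal independent set, and $Z_1(B)=\Gamma(B)$ for all $B\subseteq I_0$. Apply Theorem 3.1 to $G_0$, $I_0$ and $A$, with parameter 1. It gives a set $B$ with $|B|\le R/2<|A|/2$. Hence $|A_D|<|A|$ for every component $D$ of $G_0-\Gamma(B)$.

Each $x\in I_0$ lies in some such $D$. By Lemma 4.1, applied in $G_0$,
$$\Gamma(x)\cap\Gamma(A)\subseteq\Gamma(x)\cap\Gamma(A_D).$$
There are at most $|A|+1$ distinct sets $A_D$. Let $U$ be the union of the sets that the induction hypothesis gives for them. ∎

For arbitrary $A,U\subseteq V$ define
$$Z(A,U)=\Gamma(A)\cup\{x\in X:\ \Gamma(x)\cap\Gamma(A)\text{ is not covered by any $R$ or fewer vertices of } U\}.$$
Let $\mathcal Z$ consist of the sets $Z(A,U)$ with $|A|\le2K$ and $|U|\le(2K+1)!$. This family does not depend on $I$ and can be listed in polynomial time. If $A\subseteq I$ and $U$ is given by Lemma 4.2, then
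$$Z_R(A)\subseteq Z(A,U)\subseteq V\setminus I. \tag{4}$$

A *block* is a component of $G-Z_R(A)$ for some $A\subseteq I$ with $|A|\le K$. Blocks are used only in the analysis.

**Lemma 4.3** *For every block $D$ with $|D|\ge2$ there is a $Z\in\mathcal Z$, disjoint from $I$, such that every component of $G-Z$ that meets $D$ is contained in a block with fewer than $|D|$ vertices.*

**Proof.** Let $A$ define $D$. Choose $u\in D\setminus I$ and a neighbor $v\in I$ of $u$, and put $A'=A\cup\{v\}$.

If $|A'|\le K$, put $A''=A'$. Otherwise apply Theorem 3.1 to $A'$ and put $A''=A'\cup B$. In the latter case every component $D'$ of $G-Z_R(B)$ satisfies
$$|(A'\cap D')\cup B|\le (K+1)/2+c\le K .$$
Using Lemma 4.1, we see that in both cases all components of $G-Z_R(A'')$ are blocks. Those that meet $D$ lie in $D\setminus\{u\}$, because $Z_R(A'')\supseteq Z_R(A)\cup\{u\}$. Since $|A''|\le2K$, we obtain $Z$ from (4). ∎

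**Theorem 4.1** *For every fixed $s$, EXACT INDEPENDENT SET on bipartite graphs in $\mathcal G_s$ can be solved with $|V|^{O(1)}(\omega(V)+1)^2$ arithmetic operations.*

**Proof.** Replace the value $\pi(u)$ of the $i$th vertex $u$ by $2^{|V|}\pi(u)+2^{i-1}$. Distinct sets now have distinct values, and optimal sets remain optimal for the original values.

A *region* is a component of $G-Z$ for some $Z\in\mathcal Z$. For each region $C$ and weight $t$ we keep an entry $T(C,t)$. It is the most valuable independent subset of $C$ of weight $t$ found so far. Initially we try the empty set and the single vertices of $C$.

The algorithm runs for $|V|$ rounds. In each round it considers every region $C$ and every $Z\in\mathcal Z$. Let $C_1,\dots,C_m$ be the components of $G-Z$ that meet $C$. For every $t$, the algorithm finds the most valuable set of weight $t$ of the form
$$\bigcup_{j=1}^m\bigl(T(C_j,t_j)\cap C\bigr), \tag{5}$$
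and updates $T(C,t)$ if this set is better. The sets (5) are independent, and the best ones are found by the usual dynamic program for multiple-choice Knapsack.

The components of $G$ are regions, since $Z(\emptyset,\emptyset)=\emptyset$. At the end their tables are combined by the same dynamic program. The running time is as claimed.

To prove correctness, let $J$ be the optimal set for some weight, and extend it to a maximal independent set $I$. Call a region $C$ *clean* if no vertex of $I\setminus C$ has a neighbor in $C$. For a clean region, $J\cap C$ is the most valuable independent subset of $C$ of its weight, since a better one could replace it in $J$. So once $J\cap C$ enters the table of $C$, it stays there.

We claim that if a clean region $C$ lies in a block $D$, then $J\cap C$ is in its table after $|D|-1$ rounds. For $|D|=1$ this holds by the initialization.

For $|D|\ge2$, take $Z$ from Lemma 4.3. The regions $C_1,\dots,C_m$ are clean, because $Z$ avoids $I$, and they lie in smaller blocks. By induction all sets $J\cap C_j$ are stored after $|D|-2$ rounds. As $J$ avoids $Z$, the set $J\cap C$ is then of the form (5). It is the best set of its weight, so it is stored in the next round. This proves the claim.

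The components of $G$ are clean regions and are also blocks. Hence the final step finds $J$. ∎

Together with Lemmas 2.1 and 2.2 this proves the following, where we assume $W\ge1$.

**Theorem 4.2** *For every fixed $s$, POK on posets whose comparability graph is in $\mathcal G_s$ can be solved exactly with $n^{O(1)}W^2$ arithmetic operations.*

### 4.2 Deriving an FPTAS

We scale the weights as in [14, Section 2.2]. Delete every job $j$ with $\sum_{i\preceq j}p_i>b$. This does not change the feasible ideals, and the comparability graph stays in $\mathcal G_s$. The largest remaining weight $w_{\max}$ is now at most the optimum, and we may assume that it is positive.

Put $\kappa=\varepsilon w_{\max}/n$ and solve the instance with weights $\lfloor w_j/\kappa\rfloor$ exactly. These weights sum to at most $n^2/\varepsilon$. Rounding costs any ideal at most $n\kappa=\varepsilon w_{\max}$ in original weight. This gives the next theorem.

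**Theorem 4.3** *For every fixed $s$, POK has an FPTAS on posets whose comparability graph is in $\mathcal G_s$. With $n^{O(1)}/\varepsilon^2$ arithmetic operations it finds a feasible ideal whose weight is at least $1-\varepsilon$ times the optimum.*

## 5 POK on orders with finitely many forbidden subposets

We first prove hardness. As in Alekseev's reduction for independent sets [5], we subdivide edges until every small subposet is a tripod forest. A fence does not transmit precedence, so we use the weights to hold each fence together.

Following [14], a bipartite instance is *Red-Blue* if the jobs of its lower side (red) have zero weight and those of its upper side (blue) have zero processing time.

**Lemma 5.1** *For every $\ell$, POK is strongly NP-hard on Red-Blue bipartite instances in which every subposet with at most $\ell$ elements is an upper tripod forest. The same holds for lower tripod forests.*

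**Proof.** We reduce from CLIQUE. Let $F$ be a graph with $m$ edges, and let $k\ge3$. We may assume that $F$ has minimum degree at least 2 and that $\binom k2\le m$. Call the vertices and edges of $F$ *items*. A vertex has size $m+1$ and an edge has size 1.

For each item take a tree with one leaf for every incident item and with all other vertices of degree 3. Replace each tree edge by a path with $\ell+1$ or $\ell+2$ edges. Choose the parities so that the trees have a proper red and blue coloring in which:

* all vertices of degree 3 are blue;
* the leaves of vertex trees are red;
* the leaves of edge trees are blue.

For each incidence in $F$, join the two corresponding leaves by an edge, called a *link*. Let every red vertex precede its blue neighbors.

The comparability graph has maximum degree at most 3. Its cycles are longer than $\ell$, and its vertices of degree 3 are maximal and more than $\ell$ apart. So every subposet with at most $\ell$ elements is an upper tripod forest.

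Let $\Lambda$ be the largest number of edges in one of the trees. Label the edges of each tree with positive integers whose sum is $\Lambda$ times the size of its item. Label the links with 0. The processing time of a red job, and the weight of a blue job, is the sum of the labels at that job. Put
$$b=\Lambda\Bigl(k(m+1)+\tbinom k2\Bigr).$$
All numbers are polynomially bounded.

For an ideal $N'$, the difference $p(N')-w(N')$ is the sum of the labels on the edges leaving $N'$. Hence $p(N')\le b\le w(N')$ holds exactly when $N'$ is a union of whole trees whose items have total size $k(m+1)+\binom k2$. Since $F$ has only $m$ edges, these items must be $k$ vertices and $\binom k2$ edges. Because of the links, a union of trees is an ideal exactly when both ends of every selected edge are selected. So the optimum reaches $b$ if and only if $F$ has a $k$-clique.

For lower tripod forests, color the vertices of degree 3 red instead. ∎

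**Theorem 5.1** *Let $\mathcal Q$ be a finite list of posets. If $\mathcal Q$ contains an upper tripod forest and a lower tripod forest, possibly the same poset, then POK on $\mathcal Q$-free orders has a pseudopolynomial algorithm and an FPTAS. Otherwise it is strongly NP-hard, even on Red-Blue bipartite instances.*

**Proof.** Let $\ell$ exceed the size of every member of $\mathcal Q$. If one of the two kinds of forest is missing from $\mathcal Q$, then the corresponding instances of Lemma 5.1 are $\mathcal Q$-free.

Suppose that both kinds are present. Let $T_\ell$ be the tripod with three branches of $\ell$ edges. In a comparability graph, the elements of an induced $T_\ell$ alternate between minimal and maximal within that subposet. So the subposet is determined by whether its center is maximal or minimal.

A disjoint union of $\ell$ copies with maximal centers contains every upper tripod forest with fewer than $\ell$ elements, and dually for minimal centers. Therefore the comparability graph of a $\mathcal Q$-free order has no induced disjoint union of $2\ell$ copies of $T_\ell$.

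For large $s$, such a union is an induced subgraph of every subdivided $s$-wall and of the disjoint union of $s$ copies of the $s$-spider. So the comparability graph is in $\mathcal G_s$, and Theorems 4.2 and 4.3 apply. ∎

**Corollary 5.1** *POK on $Q$-free orders has an FPTAS if $Q$ is a disjoint union of fences. For every other poset $Q$ it is strongly NP-hard.*

The earlier tractable classes are accounted for as follows.

| Class | Absent subposets that give an FPTAS |
|---|---|
| 2-dimensional orders [14] | the two 7-element posets with comparability graph $T_2$ |
| Bipartite orders with chordal bipartite complement [14] | three disjoint 2-element chains |
| Interval orders [21] | two disjoint 2-element chains |
| Convex bipartite orders [21] | the two posets with comparability graph $T_3$ |
| Out-trees [13] and series-parallel orders | the 4-element fence |

Kolliopoulos and Steiner also solve Red-Blue instances on their bipartite class in polynomial time, with numbers written in binary. Their argument extends to settle this case for all finite lists.

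**Remark 5.1** *On $\mathcal Q$-free Red-Blue bipartite instances, POK is polynomially solvable if some member of $\mathcal Q$ is a disjoint union of chains with at most two elements. Otherwise it is NP-hard.*

Indeed, in the first case the induced matchings of the comparability graph have bounded size. Its maximal independent sets are then polynomially many [6] and can be listed in polynomial time [20]. By [14, Lemma 3.2] it suffices to examine the corresponding ideals. In the second case all disjoint unions of 2-element chains are $\mathcal Q$-free, and they encode ordinary Knapsack.

## 6 Applications to scheduling

Woeginger [21] studied the problem GOOD INITIAL SET. Given $\gamma\in(0,1/2]$, it asks for an ideal $N'$ with $p(N')\le(1/2+\gamma)p(N)$ and $w(N')\ge(1/2-\gamma)w(N)$. He showed that a pseudopolynomial algorithm for it on a class of orders gives a $(\Phi+\varepsilon)$-approximation for $1|prec|\sum w_jC_j$ on that class, where $\Phi=(1+\sqrt5)/2$; see also [14, Theorem 4.1]. Our classes are closed under taking subposets and under reversal, as his reduction requires. Theorem 4.2 therefore yields the following.

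**Corollary 6.1** *For every fixed $s$ and $\varepsilon>0$, the problem $1|prec|\sum w_jC_j$ has a polynomial-time $(\Phi+\varepsilon)$-approximation algorithm on orders whose comparability graph is in $\mathcal G_s$. In particular this holds when an upper and a lower tripod forest are forbidden.*

Better ratios are known for some subclasses, among them the 2-dimensional orders and the interval orders.
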